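# A Polynomial-Time Rank-Based Search Algorithm for Finite Exponential Families with Computable Normalizing Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Model reference adaptive search (MRAS) and the cross-entropy (CE) method look for an optimum by fitting an exponential family to good solutions. We show that, on a finite solution space, computing the normalizing constant of the family to high precision is enough for a polynomial-time guarantee. Suppose that solutions are binary strings and that the family has $m$ integer sufficient statistics, which include the bits of the string. Suppose also that its log-normalizing constant can be computed to $b$ bits in time polynomial in $b$ and the input length. We give a deterministic polynomial-time algorithm that accesses the objective only by comparing feasible solutions.

If the objective is an unknown strictly increasing function of an unknown real linear combination of the statistics, the algorithm returns an exact global optimum. For an arbitrary objective, and on every monotone scale, its optimality gap is at most $O(m^{5/2})$ times the uniform distance from the objective to the affine functions of the statistics. As applications, arbitrary real weights can be maximized from comparisons in polynomial time over the cuts of a planar graph. A randomized variant does the same, with high probability, for perfect matchings of a general graph and for common bases of two matroids represented over the rationals.

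**Keywords:** combinatorial optimization, model-based search, natural exponential family, comparison oracle, polynomial time.

## 1 Introduction

A model-based optimization method maintains a probability model on the solution space and revises it using the solutions examined so far. Examples include the CE method (Rubinstein and Kroese 2004), estimation of distribution algorithms, and MRAS (Hu, Fu and Marcus 2005). MRAS chooses an increasing function $S$ and forms reference distributions proportional to $[S(H(x))]^k$ on upper level sets of the objective $H$. It then projects them onto a natural exponential family (NEF). Hu, Fu and Marcus prove that the resulting models converge to the optimum.

Their Monte Carlo guarantee uses geometrically growing samples and gives no polynomial bound on the work. Later general convergence results are also asymptotic (Costa et al. 2007; Hu, Hu and Chang 2012; Andrieu et al. 2024). No black-box method is efficient on all objectives, so the natural question is conditional. *If the model family is tractable and can represent the objective on some monotone scale, can the optimum be found efficiently?* The factorization theorem of Mühlenbein et al. (1999) is an infinite-population answer for certain additively decomposable objectives.

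When the correct scale $S$ is unknown, the natural information to use is the ranking of the solutions, as in the standard CE method. For this setting, Cohen-Addad et al. (2025), building on Kane et al. (2017), prove that $\widetilde O(n^2)$ comparisons suffice to optimize a linear function over any subset of $\{0,1\}^n$. Their general algorithm may take exponential time, and they ask whether it can be made efficient for well-behaved feasible sets, such as those with optimization and sampling routines. They reduce optimization to a certification problem, and they give polynomial-time algorithms for several particular structures. These include matroid bases, common independent sets of two matroids, and perfect matchings of complete bipartite graphs. Their algebraic method for linear matroids takes time polynomial in the magnitude of the integer weights. Fox and Woodruff (2026) give a polynomial-time comparison algorithm for symmetric submodular minimization, which includes weighted minimum cut.

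In this paper we answer the conditional question for finite NEFs whose log-normalizing constant is computable to high precision. This assumption is stronger than the ability to sample, but it prescribes no combinatorial structure. Under it, our algorithm, ordinal reference search (ORS), has three properties.

1. It is deterministic and runs in polynomial time, with a bound that does not depend on the objective.
2. It finds an exact optimum whenever the objective is a strictly increasing function of a linear form in the sufficient statistics. Both the function and the real coefficients are unknown.
3. For every other objective, its error is at most a polynomial multiple of the error of the best linear approximation. This holds on all monotone scales simultaneously.

To our knowledge, no earlier result derives polynomial-time optimization from comparisons, for unrestricted weights, from a general counting assumption. ORS is a new algorithm built from reference models of the MRAS type. We do not claim these guarantees for MRAS itself.

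Section 2 gives the assumptions and the main ideas. Section 3 presents and analyzes the deterministic algorithm. Section 4 relates it to MRAS and CE, and shows that a polynomial loss in the third property is necessary. Section 5 develops a Monte Carlo version, Section 6 gives examples, and Section 7 concludes.

## 2 Background

We seek

$$x^*\in\arg\max_{x\in\mathcal X}H(x),\qquad \emptyset\ne\mathcal X\subseteq\{0,1\}^n .$$

The function $H:\mathcal X\to\mathbb R$ is arbitrary, and its maximizer need not be unique. A *comparison* of $x,x'\in\mathcal X$ reveals the sign of $H(x)-H(x')$ at unit cost. This is our only access to $H$. In particular, infeasible or fractional points cannot be compared.

The model family is

$$f(x,\theta)=\exp\{\theta^T\Gamma(x)-K(\theta)\}\,h(x),\qquad K(\theta)=\ln\sum_{x\in\mathcal X}h(x)e^{\theta^T\Gamma(x)},$$

where $\theta\in\mathbb R^m$ and $m\ge2$.

**Assumptions:**

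**A1.** *The statistic $\Gamma:\mathcal X\to\mathbb Z^m$ is computable in polynomial time, and its first $n$ coordinates are $x$. An integer $L\ge1$ is given such that $\|\Gamma(x)\|_\infty\le2^L$ and $2^{-L}\le h(x)\le2^L$ on $\mathcal X$.*

**A2.** *For rational $\theta$ and a positive integer $b$, the number $K(\theta)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the binary encoding length of $\theta$.*

All polynomial bounds may also depend polynomially on $m$, $L$ and the length of the description of the family.

**Remark 1:** Some tractability assumption is needed, since optimizing even a known linear function can be NP-hard. Lemma 3.1 below shows that A1 and A2 make that task polynomial. They therefore exclude the Gibbs family on general traveling salesman tours, unless P = NP.

For $u\in\mathbb R^m$, $x\in\mathcal X$ and nonempty $A\subseteq\mathcal X$, write

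$$u(x):=u^T\Gamma(x),\qquad \operatorname{osc}_A(u):=\max_{y,y'\in A}\,[u(y)-u(y')],\qquad A(x):=\{y\in\mathcal X:H(y)\ge H(x)\}.$$

Note that $\operatorname{osc}_A$ is a seminorm.

**Definition 2.1** *Let $\eta\ge0$. A vector $u$ is $\eta$-consistent on $T\subseteq\mathcal X$ if $u(x)\ge u(x')-\eta$ for all $x,x'\in T$ with $H(x)\ge H(x')$.*

To explain the approach, suppose that some $w$ is $0$-consistent on $\mathcal X$. A naive method would rank a sample $T$, fit a consistent vector, and maximize it. There are two obstacles. The sample may miss the part of $\mathcal X$ that contains the optimum. Also, a ranking need not determine the relative sizes of the gaps between solutions, even approximately.

We overcome the first obstacle with *signed* combinations of reference models. For a linear surrogate $v$, the normalizing constants of the models proportional to $h(x)[e^{v(x)}]^k$, $k=0,1,\ldots$, are known from $K$. We can therefore sum any polynomial in $e^{v(x)}$ over $\mathcal X$, weighted by $h$. A sharply peaked polynomial locates solutions with a prescribed surrogate value, even if they are rare under each individual model. The same works for two surrogates at once. This lets us build a set $T$ that represents every good solution, simultaneously for all normalized vectors consistent on $T$.

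For the second obstacle, we do not try to estimate $w$. We choose the normalized consistent vector that is nearly constant on the *longest* initial segment of the ranking. The normalized $w$ is a candidate, so this segment contains representatives of all solutions at least as good as the incumbent. The chosen vector is then nearly constant on the whole upper level set. This can happen in a substantially new direction only polynomially many times.

## 3 Ordinal Reference Search (Deterministic Version)

### 3.1 Algorithm Description

Fix the constants

$$q=160\,m\lceil\sqrt m\,\rceil,\qquad \tau=\frac1q,\qquad \delta=\frac1{10},\qquad R=m+1,$$

$$G=\max\{2^{L+1},mq\},\qquad \Lambda=m\,(m+1)!\,G^{m+1}.$$

The model family is used only to construct the following sets. Write $v^*=\max_{x\in\mathcal X}v(x)$.

**Definition 3.1** *A cover for $v,v'\in\mathbb Q^m$ is a set $C\subseteq\mathcal X$ with two properties:*

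1. *$C$ contains a maximizer of $v$ and a maximizer of $v'$.*
2. *For every $y\in\mathcal X$ with $v(y)\ge v^*-R$ and $v'(y)\ge v'^*-R$, some $z\in C$ satisfies $|v(z)-v(y)|\le\tau$ and $|v'(z)-v'(y)|\le\tau$.*

For an invertible $m\times m$ matrix $U$, put $\|u\|_U=\|U^{-1}u\|_\infty$, and define the polytope

$$\mathcal V_U(T)=\{u:\ \|u\|_U\le1,\ \ \|u\|_\infty\le\Lambda,\ \ u\text{ is }\tau\text{-consistent on }T\}.$$

ORS maintains an incumbent $\hat x_k$ and a matrix $U_k$. The columns of $U_k$ are meant to vary by at most one on $A(\hat x_k)$.

**Algorithm ORS**

- **Initialization:** Set $U_0=2^{-L-1}I$ and $k=0$. Take any $\hat x_0$ from a cover for $(0,0)$.
- **Repeat:**
  1. Compute $T=\mathrm{Explore}(U_k,\hat x_k)$, as described below. List $T$ as $x_0,\ldots,x_p$ with $H(x_0)\ge\cdots\ge H(x_p)$, and set $\hat x_{k+1}=x_0$.
  2. Call an index $j$ *admissible* if some $u\in\mathcal V_{U_k}(T)$ satisfies
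  $$\|u\|_{U_k}=1,\qquad u(x_0)-u(x_j)\le\delta+\tau. \tag{1}$$
  If no index is admissible, return $\hat x_{k+1}$. Otherwise let $r$ be the largest admissible index, and let $u$ be a corresponding vector.
  3. Write $u=U_k\lambda$ and choose $i$ with $|\lambda_i|=1$. Round each coordinate of $\lambda$ to a nearest multiple of $1/(4m)$, obtaining $\tilde\lambda$. Form $U_{k+1}$ by replacing column $i$ of $U_k$ with $2U_k\tilde\lambda$.
  4. Set $k\leftarrow k+1$.

Admissibility of an index is decided by $2m$ linear programs, one for each equation $(U_k^{-1}u)_i=\pm1$. The determinant-doubling exchange in step 3 follows the construction of barycentric spanners by Awerbuch and Kleinberg (2008).

Explore runs an ellipsoid method in the space of objective vectors, an idea also used by Cohen-Addad et al. (2025). We need the following form of the shallow-cut method. For positive definite $Q$, write $E(Q,c)=\{u:(u-c)^TQ^{-1}(u-c)\le1\}$.

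**Shallow-cut method** (Grötschel, Lovász and Schrijver 1988, Section 3.3). *Given an initial ball with rational radius and a positive rational target volume, the method generates ellipsoids $E(Q,c)$ with rational data. It advances when supplied with a nonzero rational vector $d$, called a cut. The current ellipsoid contains every convex subset of the initial ball that has satisfied*

$$d^Tu\le d^Tc+\frac{\sqrt{d^TQd}}{m+1} \tag{2}$$

*at each earlier step. The target volume is reached after polynomially many cuts. The time and the encoding lengths are polynomial in $m$ and in the encoding lengths of the radius, the target and the cuts.*

Given $Q$, we can compute rational vectors $a_1,\ldots,a_m$ such that

$$\sum_i(a_i^Td)^2\le d^TQd\le4\sum_i(a_i^Td)^2\qquad\text{for all }d. \tag{3}$$

To do so, factor $Q=JDJ^T$ with $J$ unit lower triangular and $D$ diagonal. Then multiply column $i$ of $J$ by a power of two between $\sqrt{D_{ii}}/2$ and $\sqrt{D_{ii}}$.

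**Procedure Explore$(U,\hat x)$**

- **Initialization:** Set $T=\{\hat x\}$. Start the shallow-cut method from the ball of radius $m\Lambda$ about the origin, with target volume $\omega^m$, where
$$\omega=\min\{\tau/(m2^{L+1}),\ 1/\|U^{-1}\|_{\infty\to\infty}\}.$$
- **Repeat,** with current ellipsoid $E(Q,c)$:
  1. Compute $a_1,\ldots,a_m$ as in (3), and put $v_i^\pm=c\pm a_i/(m+1)$.
  2. For each $i$, add a cover for $(c,v_i^+)$ to $T$. Sort $T$ by comparisons.
  3. If all the vectors $v_i^\pm$ belong to $\mathcal V_U(T)$, return $T$. Otherwise take a defining inequality $d^Tu\le\beta$ of $\mathcal V_U(T)$ that one of them violates, and supply $d$ as the cut.

We first show how the reference models produce covers. The proof combines the classical Landau kernel with self-reduction (cf. Jerrum et al. 1986).

**Lemma 3.1** *Under A1 and A2, a cover for any rational pair $v,v'$ can be computed in polynomial time.*

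**Proof:** Put $n_1=n+1+2L$.

**(1) A search routine.** Suppose we are given a function

$$P(x)=\sum_t\alpha_t\,e^{\theta_t(x)-\gamma_t} \tag{4}$$

with rational data, where every exponent is nonpositive on $\mathcal X$. Suppose also that $P\ge0$ on $\mathcal X$ and $\max P\ge2^{-b}$ for a given $b$. We claim that we can find $z\in\mathcal X$ with

$$P(z)\ge2^{-n_1}\max_{x\in\mathcal X}P(x), \tag{5}$$

in time polynomial in $b$ and the length of (4).

For a binary prefix $\pi$, let $Z(\pi)$ be the sum of $h(x)P(x)$ over the solutions that extend $\pi$. The number $D_\pi(x)$ of positions at which $x$ disagrees with $\pi$ is affine in $\Gamma(x)$, by A1. Thus, for a positive integer $M$,

$$\sum_{x\in\mathcal X}h(x)e^{\theta_t(x)-\gamma_t-MD_\pi(x)}=e^{K(\theta')-\gamma'}$$

for explicit rational $\theta'$ and $\gamma'$. This number is at most $2^{n+L}$. It differs by at most $2^{n+L}e^{-M}$ from the sum restricted to the extensions of $\pi$. By A2, we can therefore compute $Z(\pi)$ in polynomial time with absolute error at most $\xi=2^{-n-2-L-b}$.

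Start with the empty prefix and repeatedly append the bit with the larger estimated sum. Each step replaces $Z$ by a number that is at least $Z/2-\xi$. Since $Z(\emptyset)\ge2^{-L}\max P\ge 2^{-L-b}$, the final string $z$ satisfies

$$Z(z)\ge2^{-n}Z(\emptyset)-2\xi\ge2^{-n-1}Z(\emptyset)>0 .$$

Hence $z\in\mathcal X$, and (5) follows from $Z(z)\le2^LP(z)$.

**(2) Maximizers.** Let $D$ be a common denominator of the entries of $v$, and put $\theta=n_1Dv$. Compute a rational $\gamma\in[K(\theta)+L,\,K(\theta)+L+1]$. Then $P(x)=e^{\theta(x)-\gamma}$ is at most one, and $\max P\ge2^{-n-L}e^{-L-1}$. Part (1) finds $z$ with $\theta(z)>\max_x\theta(x)-n_1$. All values of $\theta(\cdot)$ are multiples of $n_1$, so $z$ maximizes $v$. Do the same for $v'$, and put both maximizers in $C$.

**(3) The remaining points.** Define

$$s(x)=e^{(v(x)-v^*)/R},\qquad s'(x)=e^{(v'(x)-v'^*)/R}.$$

Both take values in $(0,1]$. Let $\nu=1/(20Rq)$ and $N=8n_1/\nu^2$. For each $(t,t')\in\{0,\nu,2\nu,\ldots,1\}^2$, put

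$$\Delta(x)=(s(x)-t)^2+(s'(x)-t')^2,\qquad P(x)=\bigl(1-\Delta(x)/4\bigr)^N .$$

Then $P\ge2^{-N}$. Expanding in the monomials $s^is'^j$ gives a representation (4) with $O(N^2)$ terms and coefficients of polynomial length. Add the point $z$ found by part (1) to $C$.

Taking $N$th roots in (5) and using $2^{-a}\ge1-a$ gives, for every $y\in\mathcal X$,

$$\Delta(z)\le\Delta(y)+4n_1/N=\Delta(y)+\nu^2/2 .$$

Now let $y$ be as in Definition 3.1, and take the grid point nearest to $(s(y),s'(y))$. Then $\Delta(y)\le\nu^2/2$ and $\Delta(z)\le\nu^2$, so $|s(z)-s(y)|\le2\nu$. Since $s(y)\ge1/e$, both numbers are at least $1/4$. The logarithm is $4$-Lipschitz on $[1/4,1]$, so

$$|v(z)-v(y)|\le8R\nu\le\tau .$$

The same argument applies to $v'$. ∎

### 3.2 Global Convergence

**Theorem 3.1** *Assume A1 and A2. For every $H:\mathcal X\to\mathbb R$, ORS stops after $O(m^2(L+\log m))$ iterations, in time bounded by a polynomial that does not depend on $H$. Its output $\hat x$ satisfies*

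$$\operatorname{osc}_{A(\hat x)}(w)\le mq\,\eta \tag{6}$$

*for every $\eta\ge0$ and every $w\in\mathbb R^m$ that is $\eta$-consistent on $\mathcal X$. Here $mq\le320\,m^{5/2}$.*

**Remark 2:** Neither $w$ nor $\eta$ is an input. Since $A(\hat x)$ contains both $\hat x$ and every global optimum, (6) bounds their difference under each linear surrogate that approximately respects the ranking.

The proof uses four lemmas. The first says that the two-dimensional covers combine into an approximation valid for all consistent vectors.

**Lemma 3.2** *Explore$(U,\hat x)$ stops in time polynomial in the encoding length of $U$. Suppose every column of $U$ has oscillation at most one on $A(\hat x)$. Then for each $y\in A(\hat x)$, the returned set $T$ contains a point $x$ such that*

$$|u(y)-u(x)|\le\delta\qquad\text{for all }u\in\mathcal V_U(T). \tag{7}$$

**Proof:** Suppose $v_i^\pm$ violates a defining inequality $d^Tu\le\beta$. All such inequalities have $\beta>0$, so $d\ne0$. By (3),

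$$\beta<d^Tv_i^\pm\le d^Tc+\sqrt{d^TQd}/(m+1).$$

Thus $\mathcal V_U(T)$ satisfies (2). Since $T$ only grows, the current ellipsoid always contains the current $\mathcal V_U(T)$. That polytope contains $[-\omega,\omega]^m$, whose volume exceeds the target. The procedure therefore stops after polynomially many cuts. Each pass takes polynomial time by Lemma 3.1.

Consider the last pass. The vectors $v_i^\pm$ lie in $\mathcal V_U(T)$, and so does $c$, by convexity. Take $x,x'\in T$, labeled so that $H(x)\ge H(x')$. Applying consistency to both $v_i^+$ and $v_i^-$ gives

$$|a_i(x)-a_i(x')|\le(m+1)\bigl(|c(x)-c(x')|+\tau\bigr). \tag{8}$$

Fix $y\in A(\hat x)$. We check that the covers apply to $y$. Let $v$ be $c$ or one of the $v_i^+$, and let $z\in T$ maximize $v$ over $\mathcal X$. Since $\|v\|_U\le1$, we have $\operatorname{osc}_{A(\hat x)}(v)\le m$. If $z\in A(\hat x)$, then $v(z)\le v(y)+m$. Otherwise $H(\hat x)>H(z)$, and consistency gives

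$$v(z)\le v(\hat x)+\tau\le v(y)+m+\tau .$$

In both cases $v(y)\ge v^*-R$.

Consequently, for each $i$ there is $z_i\in T$ with

$$|c(y)-c(z_i)|\le\tau,\qquad |a_i(y)-a_i(z_i)|\le2(m+1)\tau .$$

Take $x=z_1$. Then $|c(z_i)-c(x)|\le2\tau$, so (8) gives $|a_i(z_i)-a_i(x)|\le3(m+1)\tau$. Writing $d=\Gamma(y)-\Gamma(x)$, we obtain $|a_i^Td|\le5(m+1)\tau$ for every $i$. For any $u\in\mathcal V_U(T)\subseteq E(Q,c)$, it follows that

$$|u^Td|\le|c^Td|+\sqrt{d^TQd}\le\tau+10\sqrt m\,(m+1)\tau\le16\,m^{3/2}\tau\le\delta .\qquad∎$$

The next lemma explains the choice of the largest admissible index.

**Lemma 3.3** *Suppose every column of $U_k$ has oscillation at most one on $A(\hat x_k)$. Suppose also that some $\bar w\in\mathcal V_{U_k}(\mathcal X)$ has $\|\bar w\|_{U_k}=1$. Then ORS does not stop at iteration $k$, and every column of $U_{k+1}$ has oscillation at most one on $A(\hat x_{k+1})$.*

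**Proof:** The vector $\bar w$ shows that index $0$ is admissible, so the algorithm does not stop. Let $r$ and $u$ be as in step 2, and put $A'=A(x_0)$. Since $\hat x_k\in T$, we have $A'\subseteq A(\hat x_k)$.

Fix $y\in A'$, and let $x_j$ be the point supplied by Lemma 3.2. The vector $\bar w$ is $\tau$-consistent on all of $\mathcal X$, and $H(y)\ge H(x_0)$. Therefore

$$\bar w(x_0)-\bar w(x_j)\le\bar w(y)+\tau-\bar w(x_j)\le\delta+\tau .$$

Thus $j$ is admissible, and so $j\le r$. Consistency of $u$ on $T$, together with (1), gives

$$u(x_0)-\delta-2\tau\le u(x_r)-\tau\le u(x_j)\le u(x_0)+\tau .$$

Now apply (7) to $u$, with the same point $x_j$:

$$u(x_0)-2\delta-2\tau\le u(y)\le u(x_0)+\delta+\tau .$$

As $y\in A'$ was arbitrary, $\operatorname{osc}_{A'}(u)\le3\delta+3\tau\le3/8$.

Rounding gives $\|\tilde\lambda-\lambda\|_1\le1/8$, so $\operatorname{osc}_{A'}(U_k\tilde\lambda)\le1/2$. The new column therefore has oscillation at most one on $A'$. The other columns retain this property because $A'\subseteq A(\hat x_k)$. ∎

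**Lemma 3.4** *For every $H$, ORS stops after $O(m^2(L+\log m))$ iterations and in polynomial time.*

**Proof:** We show by induction that all entries of $U_k$ have absolute value at most $3\Lambda$. This holds for $U_0$. The new column in step 3 is $2u+2U_k(\tilde\lambda-\lambda)$, whose maximum norm is at most $2\Lambda+3\Lambda/4$.

Since $|\tilde\lambda_i|=1$, each exchange doubles the absolute determinant. Hadamard's inequality gives

$$2^{\,k-m(L+1)}=|\det U_k|\le(3\Lambda\sqrt m)^m .$$

The iteration bound follows from $\log\Lambda=O(m(L+\log m))$.

The entries of $U_k$ have the common denominator $2^{L+1}(2m)^k$, so their encoding lengths remain polynomial. Step 1 takes polynomial time by Lemma 3.2. Step 2 solves polynomially many linear programs of polynomial size. ∎

The last lemma removes any dependence on the sizes of the unknown weights. It is a standard fact; Frank and Tardos (1987) give an algorithmic version, but we need only existence.

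**Lemma 3.5** *For every $p\in\mathbb R^{m+1}$ there is $p'\in\mathbb Z^{m+1}$ with $\|p'\|_\infty\le\Lambda/m$ such that $a^Tp$ and $a^Tp'$ have the same sign for all $a\in\mathbb Z^{m+1}$ with $\|a\|_\infty\le G$.*

**Proof:** See the Appendix. ∎

**Proof of Theorem 3.1:** Lemma 3.4 gives the running time. For (6), fix $H$ and the output $\hat x$. The hypotheses on $(w,\eta)$ and the conclusion are sign conditions on the inner products of $(w,\eta)$ with the vectors

$$(0,1),\qquad(\Gamma(x)-\Gamma(x'),\,1),\qquad(\Gamma(y)-\Gamma(y'),\,-mq).$$

These are integer vectors of maximum norm at most $G$. By Lemma 3.5, we may assume that $(w,\eta)$ is integral and $\|w\|_\infty\le\Lambda/m$.

Suppose (6) fails. By integrality,

$$\operatorname{osc}_{A(\hat x)}(w)\ge\max\{1,\,mq\eta\}.$$

We prove by induction that every column of $U_k$ has oscillation at most one on $A(\hat x_k)$, and that ORS does not stop at iteration $k$. The first assertion holds for $k=0$ by A1. Suppose it holds at iteration $k$. Since $A(\hat x)\subseteq A(\hat x_k)$,

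$$m\|w\|_{U_k}\ge\operatorname{osc}_{A(\hat x_k)}(w)\ge\max\{1,\,mq\eta\}.$$

Put $\bar w=w/\|w\|_{U_k}$. Then $\|\bar w\|_\infty\le\Lambda$. Also $\bar w$ is $\tau$-consistent on $\mathcal X$, because $\eta/\|w\|_{U_k}\le1/q$. Lemma 3.3 completes the induction step.

Hence ORS never stops, which contradicts Lemma 3.4. ∎

**Corollary 3.1 (Exact Optimization)** *Assume A1 and A2. If $H(x)=\varphi(w^T\Gamma(x))$ for some $w\in\mathbb R^m$ and some strictly increasing $\varphi$, then ORS returns a global optimum in polynomial time.*

**Proof:** The vector $w$ is $0$-consistent. By (6), $w(\cdot)$ is constant on $A(\hat x)$, and hence so is $H$. ∎

**Corollary 3.2 (Arbitrary Objectives)** *Assume A1 and A2. For every $H$ and every nondecreasing $\psi:\mathbb R\to\mathbb R$, the output of ORS satisfies*

$$\psi(H(x^*))-\psi(H(\hat x))\le(2mq+2)\inf_{w,b}\ \max_{x\in\mathcal X}\bigl|\psi(H(x))-w^T\Gamma(x)-b\bigr| . \tag{9}$$

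**Proof:** If the maximum equals $\varepsilon$ for a pair $(w,b)$, then $w$ is $2\varepsilon$-consistent. By (6), $w(x^*)-w(\hat x)\le2mq\varepsilon$. Passing from $w$ back to $\psi\circ H$ costs at most $2\varepsilon$. ∎

## 4 An Alternative View of the Reference Models

In MRAS the user must choose $S$ in advance. Omit the level-set truncation and take $h$ as the base measure. The reference model obtained by tilting once is then

$$g_S(x)\propto S(H(x))\,h(x).$$

Corollary 3.2 gives a guarantee for every choice of $S$ from a single run.

**Corollary 4.1** *Assume A1 and A2. Let $S$ be positive and strictly increasing, and suppose that $e^{-\varepsilon}\le g_S(x)/f(x,\theta)\le e^{\varepsilon}$ on $\mathcal X$ for some $\theta$. Then*

$$S(H(\hat x))\ge e^{-(2mq+2)\varepsilon}\,S(H(x^*)).$$

*In particular, if some such $S$ places $g_S$ in the model family, then $\hat x$ is optimal.*

**Proof:** Apply (9) with $\psi=\ln S$. ∎

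The hypotheses of Corollary 3.1 do not make the standard CE method converge, even with exact expectations.

**Example 4.1** Let $n\ge2$, and let $\mathcal X$ consist of $(1,0,\ldots,0)$ and all strings with first bit zero. Take $\Gamma(x)=x$, $h=1$ and $H(x)=x_1$. Then

$$K(\theta)=\ln\Bigl(e^{\theta_1}+\prod_{i\ge2}(1+e^{\theta_i})\Bigr),$$

so A1 and A2 hold. Start CE from the uniform distribution with any elite fraction $\rho>1/(2^{n-1}+1)$. Its threshold is zero, so every solution is elite. The reference model is again uniform, and the sampling distribution never changes.

The factor in (9) must grow polynomially with $m$, even if objective values are available. The following argument adapts the lower bounds of Du et al. (2020) and Lattimore et al. (2020) to the Bernoulli product family, which satisfies A1 and A2.

**Proposition 4.1** *Let $\mathcal X=\{0,1\}^m$ and $m>2\ln(4N+4)$. Put $\varepsilon=\sqrt{(m/2)\ln(4N+4)}$. For every randomized algorithm making at most $N$ evaluations, there is an objective within uniform distance $\varepsilon$ of an affine function on which, with probability at least $1/2$, the optimality gap is at least*

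$$\varepsilon\,\sqrt{\frac{m}{2\ln(4N+4)}} .$$

**Proof:** Draw $w$ uniformly from $\{-1,1\}^m$ and put $\ell(x)=\sum_iw_i(x_i-\tfrac12)$. Let $H(x)=\ell(x)$ if $|\ell(x)|>\varepsilon$, and $H(x)=0$ otherwise. Then $\max H=m/2$.

Run the algorithm with every evaluation answered by zero. Its queries and its output are then independent of $w$. By Hoeffding's inequality, the probability that any of these points has $|\ell|>\varepsilon$ is at most $2(N+1)e^{-2\varepsilon^2/m}=1/2$. Outside that event, the run on $H$ is identical and has gap $m/2$, which is the stated quantity. Averaging over $w$ gives a fixed objective with the required property. ∎

## 5 Ordinal Reference Search (Monte Carlo Version)

For some feasible sets, exact counting is hard but solutions of a prescribed small integer weight can be found by a randomized algorithm. Perfect matchings are an example. The analysis in Section 3.2 used A2 only to compute covers, so we can treat such sets by computing covers differently.

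### 5.1 Algorithm Description

In this section $\Gamma(x)=x$, $m=n\ge2$, $h=1$ and $L=1$.

**Assumptions:**

**B1.** *The polytope $\operatorname{conv}(\mathcal X)$ has a polynomial-time separation routine. The inequalities it returns have integer coefficients and right-hand sides of absolute value at most $\kappa$, where $\kappa$ is polynomial in $n$.*

**B2.** *Given $a\in\mathbb Z^n$ and $t\in\mathbb Z$, a randomized routine either returns $x\in\mathcal X$ with $a^Tx=t$ or reports failure. It succeeds with probability at least $1/2$ whenever such an $x$ exists, and its running time is polynomial in $n$ and $\|a\|_\infty$.*

The surrogates in ORS can have exponentially large entries, so B2 cannot be applied to them directly. We truncate dual multipliers, a device used by Straszak and Vishnoi (2019) for maximum-entropy distributions.

**Lemma 5.1** *Assume B1. Given rational $v$ and a positive integer $M$, one can compute in polynomial time a maximizer of $v$ and an affine function $\ell$, with coefficients at most $n\kappa M$ in absolute value, such that*

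$$\min\{\ell(x),M\}=\min\{v^*-v(x),M\}\qquad\text{for all }x\in\mathcal X. \tag{10}$$

**Proof:** A polynomial-time separation routine for a $0/1$ polytope, with outputs of bounded encoding length, yields an optimal vertex and a basic optimal dual solution using inequalities returned by the routine (Grötschel et al. 1988, Sections 6.4–6.5). We thus obtain an identity

$$v^*-v^Tx=\sum_{j=1}^{J}\mu_j(\beta_j-d_j^Tx),\qquad J\le n,\quad\mu_j\ge0,$$

in which each slack $\beta_j-d_j^Tx$ is a nonnegative integer on $\mathcal X$. Define $\ell$ by replacing $\mu_j$ with $\min\{\mu_j,M\}$. If some changed multiplier has positive slack at $x$, both sums are at least $M$. Otherwise they are equal. ∎

The Monte Carlo version of ORS constructs a cover for $(v,v')$ as follows.

1. Apply Lemma 5.1 to $v$ and $v'$ with $M=R+1$, obtaining $\ell$ and $\ell'$. Put the two maximizers in $C$.
2. Multiply the linear parts of $\ell$ and $\ell'$ by $nq$, and round to nearest integer vectors $a$ and $a'$. Set $a''=a+(\|a\|_1+1)a'$.
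3. For each integer $t$ with $|t|\le\|a''\|_1$, run the routine of B2 on $(a'',t)$ a prescribed number of times. If a solution is found, add one to $C$.

### 5.2 Global Convergence

**Theorem 5.1** *Assume B1 and B2, with $\Gamma(x)=x$. For every $H$ and $\zeta\in(0,1)$, the Monte Carlo version of ORS can be run in time polynomial in the input size and $\log(1/\zeta)$ so that (6) and (9) hold with probability at least $1-\zeta$. On that event, its output is optimal whenever $H$ is a strictly increasing function of a linear form.*

**Proof:** The entries of $a''$ are polynomially bounded, so the construction takes polynomial time. Suppose it finds a solution for every attainable $t$. We show that $C$ is a cover.

Let $y$ be as in Definition 3.1, and take $z\in C$ with $a''^Tz=a''^Ty$. Since $|a^T(z-y)|\le\|a\|_1$, both $a^T(z-y)$ and $a'^T(z-y)$ vanish. The rounding in step 2 then gives $|\ell(z)-\ell(y)|\le\tau/2$.

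By (10), $\ell(y)=v^*-v(y)\le R$. Hence $\ell(z)<R+1$, and (10) also gives $\ell(z)=v^*-v(z)$. Thus $|v(z)-v(y)|\le\tau$, and likewise for $v'$.

The volume and determinant bounds in Lemmas 3.2 and 3.4 hold whether or not the sets supplied are covers. So the total number of pairs $(a'',t)$ has a fixed polynomial bound $B$. Use $\lceil\log_2(B/\zeta)\rceil$ independent repetitions for each pair. With probability at least $1-\zeta$, every constructed set is a cover. On that event, the proofs of Theorem 3.1 and its corollaries apply unchanged. ∎

Truncation also gives a convenient way to verify A2.

**Lemma 5.2** *Assume B1. If $Z(z)=\sum_{x\in\mathcal X}\prod_iz_i^{x_i}$ can be evaluated exactly at positive rational points in polynomial time, then A2 holds.*

**Proof:** Apply Lemma 5.1 with $v=\theta$ and $M=n+b+3$. We have

$$K(\theta)=v^*+\ln\sum_xe^{-(v^*-v(x))},$$

and the sum is at least one. By (10), it differs from $\sum_xe^{-\ell(x)}$ by at most $2^ne^{-M}\le2^{-b-3}$.

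Write $\ell(x)=\ell_0+\sum_i\ell_ix_i$. The latter sum is $e^{-\ell_0}Z(e^{-\ell_1},\ldots,e^{-\ell_n})$. Since $|\ell_i|\le n\kappa M$, we can compute positive rationals $z_i$ of polynomial length with $|\ln z_i+\ell_i|\le2^{-b-2}/n$. Substituting them changes $\ln Z$ by at most $2^{-b-2}$. Evaluating $Z(z)$ and approximating its logarithm to within $2^{-b-2}$ gives the required accuracy. ∎

## 6 Examples

Product families and graphical models with a given tree decomposition of bounded width satisfy A1 and A2. Their statistics are the bits and the indicators of local configurations, and $K$ is computed by the sum-product recursion in logarithmic form. For these families, exact optimization from comparisons can also be done directly by dynamic programming. The following examples rely on determinants instead.

In each, $x$ is an incidence vector and $H(x)=\varphi(w^Tx)$. The real vector $w$ and the strictly increasing function $\varphi$ are unknown.

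**Corollary 6.1 (Planar Cuts)** *In a given planar graph, a maximum-weight cut can be found deterministically in polynomial time using only comparisons between cuts. The weights may have arbitrary signs, and the empty cut is allowed.*

**Proof:** The cut polytope of a planar graph is described by the bounds $0\le x_e\le1$ and the cycle inequalities. These have coefficients in $\{0,\pm1\}$ and right-hand sides at most $n$, and they can be separated in polynomial time (Barahona and Mahjoub 1986). Hence B1 holds. The generating polynomial of the cuts can be evaluated exactly by the Pfaffian method (Fisher 1966; Kasteleyn 1967). Apply Lemma 5.2 and Corollary 3.1. ∎

Equivalently, a ground state of a zero-field planar Ising spin glass with unknown couplings can be found in polynomial time by comparing the energies of spin configurations.

**Corollary 6.2 (Matchings and Common Bases)** *A maximum-weight perfect matching of a given graph, or a maximum-weight common base of two matroids given by rational matrices, can be found in randomized polynomial time with high probability, provided one exists. Only perfect matchings, or only common bases, are compared.*

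**Proof:** Edmonds' descriptions of the perfect matching polytope and the common base polytope have coefficients in $\{0,\pm1\}$ and right-hand sides at most $n$ in absolute value. Both admit polynomial-time separation (see Schrijver 2003), so B1 holds. Camerini et al. (1992) give a randomized pseudo-polynomial algorithm for finding a parity base of prescribed weight in a represented matroid. Both problems are special cases, so B2 holds. Apply Theorem 5.1. ∎

On each of these feasible sets, the same algorithms satisfy (9) for an arbitrary objective, with high probability in the randomized cases.

## 7 Conclusions and Future Work

For a finite exponential family satisfying A1 and A2, rankings suffice to optimize in polynomial time every objective that the family represents on some strictly increasing scale. For other objectives, the error is controlled by the quality of the best such representation. Neither the scale nor the approximation error has to be known.

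The result is a complexity guarantee. The polynomial has high degree, the signed combinations in Lemma 3.1 need high precision, and we have not tested the algorithm numerically. We make no claim for continuous domains, or for families that can only be sampled.

Two questions are left by the analysis. With polynomially many evaluations, the best factor in (9) lies between order $\sqrt{m/\log m}$ and order $m^{5/2}$, and we do not know its true order. It would also be useful to know whether the rule in step 2, which selects the consistent surrogate that is flat on the longest initial segment of the ranking, can improve practical model-based methods.

## A Appendix

**Proof of Lemma 3.5:** Let $a$ range over the integer vectors with $\|a\|_\infty\le G$. Consider the polyhedron of vectors $z\in\mathbb R^{m+1}$ satisfying

$$a^Tz\ge1\ \text{ if }a^Tp>0,\qquad a^Tz=0\ \text{ if }a^Tp=0 .$$

It contains a sufficiently large multiple of $p$. It contains no line, because the signed unit vectors are among the vectors $a$. Hence it has a vertex.

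That vertex solves a nonsingular system of $m+1$ equations with integer coefficients bounded by $G$ and right-hand sides in $\{0,1\}$. Multiply it by the absolute determinant of the system to obtain $p'$. By Cramer's rule, $p'$ is integral and

$$\|p'\|_\infty\le(m+1)!\,G^{m+1}=\Lambda/m .$$

Positive and zero signs are preserved by construction. Negative signs are preserved because $-a$ is in the range whenever $a$ is. ∎
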